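\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title{Estimates for concave functions of random vectors in terms of quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent positive random variables whose quantile
functions are doubling below the median and whose means are comparable to their
medians. We show that for every non-negative concave function $f$ on $\R_+^n$,
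the mean and the median of $f(X_1,\ldots,X_n)$ are equivalent to the best lower
estimate given by a union bound over boxes with sides at quantiles. The constants
depend neither on $n$ nor on $f$. This covers the optimal value of every linear
minimization problem over a subset of $\R_+^n$ with costs $X_i$. We also show that
$\E f(|Y_1|,\ldots,|Y_n|)$ is the same, up to an absolute factor, for all
unconditional isotropic log-concave vectors $Y$. The lower estimate holds without
unconditionality.
\end{abstract}

\section{Introduction}

This note is devoted to two-sided, dimension-free estimates for
$$
  Z_T=\inf_{t\in T}\ \sum_{i=1}^n t_iX_i ,
$$
where $T$ is an arbitrary non-empty subset of $\R_+^n=[0,\infty)^n$ and the $X_i$
are non-negative random variables. If $T$ consists of the indicators of all
$k$-element sets, then $Z_T$ is the sum of the $k$ smallest order statistics.
Small order statistics of non-identically distributed variables, and their sums,
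were estimated in \cite{GLSW1, GLSW2, LT1, LT2}, partly in connection with the
Mallat--Zeitouni problem \cite{MZ}. Other choices of $T$ give the random
assignment problem, minimal spanning trees and first passage times on graphs.
For suprema of such sums there is a general theory, valid for every index set
(see \cite{Tal}). We obtain a counterpart for infima. In fact, we treat $f(X)$ for
every concave $f:\R_+^n\to\R_+$.

For a non-negative random variable $\xi$ let
$q(r)=\inf\{t:\PP\{\xi\leq t\}\geq r\}$ be its quantile function. Given $K\geq2$,
our assumption on the distributions is
\begin{equation}\label{cond}
  0<q(2r)\leq K\,q(r)\quad\mbox{for all }\ 0<r\leq 1/4,
  \qquad\mbox{and}\qquad \E\,\xi\leq K\,q(1/2).
\end{equation}
The first part follows from the condition used by Litvak and Tikhomirov in
\cite{LT2}. Both parts hold for moduli of non-zero log-concave variables and for
their positive powers (see Section~\ref{prelim}).

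Let $X=(X_1,\ldots,X_n)$ have independent coordinates with quantile functions
$q_1,\ldots,q_n$. By a \emph{box} we mean a set
$$
  B=\{y\in\R_+^n:\ y_i<q_i(r_i)\ \mbox{ for all } i\in I\},
$$
where $I\subset\{1,\ldots,n\}$ and $0<r_i\leq1/2$. Its \emph{weight} is
$\prod_{i\in I}r_i$, which is at least $\PP\{X\in B\}$. For $A\subset\R_+^n$ let
$\sigma(A)$ be the infimum of the total weights of countable families of boxes
covering $A$, and put
$$
  Q(f)=\sup\big\{a\geq0:\ \sigma\{f<a\}\leq 1/4\big\}.
$$
Thus $Q(f)$ is the lower estimate for $f(X)$ which is certified by the union bound.

\medskip

Our main result, Theorem~\ref{main}, says that this estimate is always of the
right order. If the $X_i$ are independent and satisfy \eqref{cond}, then for every
concave $f:\R_+^n\to\R_+$,
$$
  Q(f)\leq \Med f(X)\leq 2\,\E f(X)\leq C_K\,Q(f),
$$
where $C_K$ depends only on $K$. Consequently, no random vector which obeys the
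same bounds on the probabilities of boxes can make $\E f$ smaller by more than a
constant factor (Corollary~\ref{compar}). For uniformly distributed $X_i$ we also
obtain a convex hull theorem for $Z_T$, parallel to Talagrand's theorem on Gaussian
suprema (Corollary~\ref{hull}).

The method applies to some dependent vectors as well. Let $U$ be uniformly
distributed on $(0,1)^n$. Theorem~\ref{logconc} states that for every unconditional
isotropic log-concave vector $Y$ and every concave $f:\R_+^n\to\R_+$,
$$
  c\,\E f(U)\leq \E f(|Y_1|,\ldots,|Y_n|)\leq C\,\E f(U),
$$
with absolute constants $c,C>0$. The left inequality holds for all isotropic
log-concave vectors, where it relies on the solution of the slicing problem
\cite{KL}. We do not know whether the right one holds in that generality. There is
no such universality for convex functions, as $\max_i|Y_i|$ shows. For individual
order statistics of unconditional log-concave vectors, two-sided bounds are due to
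Lata\l{}a and Strzelecka \cite{LS}. Graphs with log-concave edge weights were
studied by Frieze, Vempala and Vera \cite{FVV}.

The closest earlier results come from the study of thresholds. Frankston, Kahn,
Narayanan and Park \cite{FKNP} proved that $\E Z_T\leq C\ell/\kappa$ if the $X_i$
are independent and uniform and $T$ is the set of indicators of a $\kappa$-spread
family of sets of size at most $\ell$. This is a one-sided bound for a special
class of sets $T$. Park and Pham proved the Kahn--Kalai conjecture \cite{PP1}, by
which the union bound determines the threshold of every monotone property up to a
logarithmic factor. For concave functions our theorem has no such factor. They also
proved Talagrand's conjecture on suprema of selector processes \cite{PP2}; see
\cite{BMM} for suprema of positive canonical processes. Pham \cite{Ph} sharpened
this result: for a weighted family of sets which is not $p$-small, a random set of
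density $Csp$ is likely to capture all but a fraction $2^{-s}$ of the weight of some
member. That member depends on $s$, and the cost of its uncaptured part is not
controlled, so this does not appear to bound $Z_T$ up to a constant.
Theorem~\ref{main} implies the selector theorem of \cite{PP2} (see
Remark~\ref{selector}), but we do not recover the exponential rate of \cite{Ph}.
Nor does it contain the main theorem of \cite{LT2}, since the $k$-th smallest
coordinate is not a concave function for $k>1$.

We use the scheme of minimal fragments from \cite{PP1, PP2}, which grew out of
\cite{ALWZ, FKNP}. One lowers a few coordinates of a sample and shows that the
lowered coordinates can be almost recognized from the resulting point. The new
ingredient is the way they are recognized. We let each coordinate be inflated by a
factor of at most $2$, within a Euclidean budget. Concavity then forces the optimal
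inflation to charge every lowered coordinate. This treats all scales in one step,
with no iteration.

\section{Notation and preliminaries}\label{prelim}

The letters $c,C$ denote positive absolute constants, and $C_K$ denotes a constant
depending only on $K$. Their values may change from line to line. We write
$|\cdot|$ for the Euclidean norm and for the cardinality of a set,
$\la\cdot,\cdot\ra$ for the inner product, and $e_1,\ldots,e_n$ for the standard
basis. Products, minima and inequalities of vectors are understood coordinatewise,
and $a^+=\max(a,0)$. By $\Med$ we mean any median. The vector
$U=(U_1,\ldots,U_n)$ is always uniform on $(0,1)^n$. The box with $I=\emptyset$ is
$\R_+^n$ and has weight $1$, so $\sigma\leq1$.

A random vector is \emph{isotropic} if it has mean zero and identity covariance
matrix. It is \emph{unconditional} if its law is invariant under changes of signs
of the coordinates.

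Let $f:\R_+^n\to\R_+$ be concave. Then $f$ is continuous on $(0,\infty)^n$ and
\begin{equation}\label{mono}
  f(x)\leq \lambda f(y)\qquad\mbox{whenever }\ \lambda\geq1\ \mbox{ and }\
  0\leq x\leq\lambda y.
\end{equation}
Indeed, a non-negative concave function on a half-line is non-decreasing, so $f$ is
non-decreasing in each coordinate. Moreover, $f(\lambda y)\leq\lambda f(y)$ because
$f(0)\geq0$.

Recall that if $q$ is the quantile function of $\xi$, then $q(U_1)$ has the law of
$\xi$, and $\PP\{\xi<q(r)\}\leq r\leq\PP\{\xi\leq q(r)\}$. We put
$$
  \tilde q(r)=q(\min(r,1/2)),\qquad r>0 .
$$
Under \eqref{cond} we have
\begin{equation}\label{doubling}
  0<\tilde q(2r)\leq K\,\tilde q(r)\qquad\mbox{for all } r>0.
\end{equation}

Let us discuss condition \eqref{cond}. It is invariant under multiplication of
$\xi$ by a positive number. The uniform distribution on $(0,1)$ satisfies it with
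$K=2$. The assumption in \cite{LT2} is that the distribution function $F$ of $\xi$
satisfies
\begin{equation}\label{odds}
  \frac{F(K_0t)}{1-F(K_0t)}\geq\frac{2F(t)}{1-F(t)},\qquad t>0 .
\end{equation}
Unless $\xi=0$ almost surely, letting $t\to0$ gives $F(0)=0$, so $q>0$. Apply
\eqref{odds} twice, starting from $t=q(r)$. Since $4r/(1-r)\geq2r/(1-2r)$ for
$r\leq1/4$, we get $q(2r)\leq K_0^2\,q(r)$.

By \cite[Lemma~2.1]{LT2}, the modulus $\xi$ of a log-concave variable satisfies
\eqref{odds} with $K_0=3$. In particular $F(3q(1/2))\geq2/3$, and Borell's lemma
\cite{Bor} shows that $\xi/q(1/2)$ has an exponential tail with absolute constants.
Hence, for non-zero $\xi$ and $p>0$, the variable $\xi^p$ satisfies \eqref{cond}
with $K$ depending only on $p$.

The next lemma, which uses the standard sprinkling argument, allows us to truncate
the variables and to work with medians.

\begin{lem}\label{trunc}
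Let $X_1,\ldots,X_n$ be independent and satisfy \eqref{cond}, and let
$f:\R_+^n\to\R_+$ be concave. Put $\widetilde X=(\tilde q_i(U_i))_{i\leq n}$. Then
$\E f(X)\leq C_K\Med f(\widetilde X)$.
\end{lem}

\begin{proof}
We may take $X_i=q_i(U_i)$. Let $V_i=\min(U_i,1/2)$. If $V_i<1/2$, then
$\E(X_i\mid V)=\widetilde X_i$. Otherwise
$\E(X_i\mid V)\leq2\,\E X_i\leq2K\widetilde X_i$. By Jensen's inequality and
\eqref{mono},
$$
  \E f(X)\leq 2K\,\E f(\widetilde X).
$$

Write $\varphi(u)=f(\tilde q_1(u_1),\ldots,\tilde q_n(u_n))$. Let $U'$ be an
independent copy of $U$ and let $W=\min(U,U')$. The variables
$U_i''=1-(1-W_i)^2$ are independent and uniform, and $U''\leq2W$. By
\eqref{mono} and \eqref{doubling},
$\varphi(U'')\leq K\min(\varphi(U),\varphi(U'))$. Therefore
$$
  \PP\{f(\widetilde X)>Kt\}\leq\PP\{f(\widetilde X)>t\}^2,\qquad t\geq0 .
$$
With $M=\Med f(\widetilde X)$ this gives
$\PP\{f(\widetilde X)>K^jM\}\leq2^{-2^j}$ for $j\geq0$. Thus
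$\E f(\widetilde X)\leq M\big(1+\sum_{j\geq0}K^{j+1}2^{-2^j}\big)$.
\end{proof}

\section{Main result}\label{mainsec}

\begin{theo}\label{main}
Let $K\geq2$ and let $X_1,\ldots,X_n$ be independent non-negative random variables,
each satisfying \eqref{cond}. Let $f:\R_+^n\to\R_+$ be concave. Then for every
$s>0$,
\begin{equation}\label{mainineq}
  \sigma\big\{y\in\R_+^n:\ f(y)<s\,\E f(X)\big\}\leq C_K\,s^{1/\log_2K}.
\end{equation}
In particular,
$$
  Q(f)\leq \Med f(X)\leq 2\,\E f(X)\leq C_K\,Q(f).
$$
\end{theo}

The proof rests on two deterministic lemmas. Fix a concave $f:\R_+^n\to\R_+$. For
$x\in(0,\infty)^n$ and a real number $k\geq0$ define
$$
  f_k(x)=\max\big\{f\big((1+\theta)x\big):\ \theta\in[0,1]^n,\ |\theta|^2\leq k\big\},
$$
where $(1+\theta)x=((1+\theta_i)x_i)_{i\leq n}$. For each pair $(x,k)$ we fix a
maximizer $\theta(x,k)$ once and for all. Note that $f_0=f$, and that
$f\leq f_k\leq2f$ by \eqref{mono}.

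\begin{lem}\label{charge}
Let $x,x'\in(0,\infty)^n$ agree outside the $i$-th coordinate, and let
$x_i\leq x_i'\leq Kx_i$. Assume that $0\leq k'<k$ and $f_{k'}(x')>f_k(x)$. Then
$$
  \theta_i(x,k)\geq\min\Big(1,\ \frac{k-k'}{4K}\Big).
$$
\end{lem}

\begin{proof}
Write $\theta=\theta(x,k)$ and $\theta'=\theta(x',k')$. We may assume that
$\theta_i<1$. Define $\zeta\in\R^n$ by $(1+\zeta)x=(1+\theta')x'$. Then
$\zeta_l=\theta'_l$ for $l\neq i$, and $0\leq\zeta_i\leq2K$. For all sufficiently
small $u>0$ the vector $\theta^u=(1-u)\theta+u\zeta$ belongs to $[0,1]^n$. By
concavity,
$$
  f\big((1+\theta^u)x\big)\geq(1-u)f_k(x)+u\,f_{k'}(x')>f_k(x).
$$
Hence $|\theta^u|^2>k\geq|\theta|^2$ for all small $u>0$. Letting $u\to0$, we obtain
$|\theta|^2=k$ and $\la\theta,\zeta-\theta\ra\geq0$. Thus
$$
  k\leq\la\theta,\zeta\ra\leq\la\theta,\theta'\ra+2K\theta_i
  \leq\frac{k+k'}{2}+2K\theta_i ,
$$
which gives the claim.
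\end{proof}

By a \emph{pattern} we mean a pair $(I,h)$, where $I\subset\{1,\ldots,n\}$ is
non-empty and $h=(h_i)_{i\in I}$ consists of non-negative integers. We write
$\|h\|=\sum_{i\in I}h_i$. The point of the next lemma is that the family $\W(z)$
depends neither on $m$ nor on $b$.

\begin{lem}\label{patterns}
For $i\leq n$ let $v_i:\Z\to(0,\infty)$ satisfy $v_i(l)\leq v_i(l+1)\leq Kv_i(l)$
for all $l$. Write $v(z)=(v_i(z_i))_{i\leq n}$. Then one can assign to each
$z\in\Z^n$ a family $\W(z)$ of patterns with the following properties.
\begin{itemize}
\item[\rm(a)] For every $z\in\Z^n$ and every $j\geq1$,
$$
  \sum_{(I,h)\in\W(z),\ |I|=j}2^{-\|h\|}\leq(100K)^{2j}.
$$
\item[\rm(b)] If $m,b\in\Z^n$ and $2f(v(b))<f(v(m))$, then there are $z\in\Z^n$ and
$(I,h)\in\W(z)$ such that
$$
  z_i=m_i\quad\mbox{for } i\notin I,\qquad\quad
  z_i=b_i+h_i<m_i\quad\mbox{for } i\in I.
$$
\end{itemize}
\end{lem}

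\begin{proof}
For a pattern $(I,h)$ put $k(h)=\sum_{i\in I}2^{-h_i/4}$. Let $\W(z)$ consist of the
patterns satisfying
\begin{equation}\label{defW}
  \theta_i\big(v(z),k(h)\big)\geq\frac{2^{-h_i/4}}{28K}\qquad\mbox{for all } i\in I.
\end{equation}

We first verify (a). A pattern with $|I|=j$ can be written in $j!$ ways as a list
$(i_1,l_1),\ldots,(i_j,l_j)$, where $l_r=h_{i_r}$. Fix $l_1,\ldots,l_j$. They
determine $k=k(h)\leq j$, and hence the vector $\theta(v(z),k)$, whose squared norm
is at most $j$. So \eqref{defW} leaves at most $(28K)^2j\,2^{l_r/2}$ choices for
$i_r$. The sum in (a) is therefore at most
$$
  \frac{1}{j!}\Big((28K)^2\,j\sum_{l\geq0}2^{-l/2}\Big)^j
  \leq\big(e\cdot784\cdot3.5\,K^2\big)^j\leq(100K)^{2j}.
$$

We turn to (b). Consider the finite set of all $z\in\Z^n$ with
$\min(b,m)\leq z\leq m$. For such $z$ put
$$
  I(z)=\{i:\ z_i<m_i\},\qquad
  \kappa(z)=\sum_{i\in I(z)}2^{-(z_i-b_i)/4},\qquad
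  J(z)=f_{\kappa(z)}(v(z)).
$$
Note that $z_i\geq b_i$ for $i\in I(z)$. Among the minimizers of $J$, choose $z$
with the smallest value of $\kappa(z)$. Since
$$
  J(\min(b,m))\leq2f(v(b))<f(v(m))=J(m),
$$
the set $I=I(z)$ is non-empty. Put $h_i=z_i-b_i$ for $i\in I$, so that
$k(h)=\kappa(z)$. It remains to check \eqref{defW}.

Fix $i\in I$. The point $z'=z+e_i$ belongs to the same finite set. When we pass
from $z$ to $z'$, the $i$-th term of $\kappa$ is either multiplied by $2^{-1/4}$ or
removed. In both cases
$$
  \kappa(z)-\kappa(z')\geq(1-2^{-1/4})\,2^{-h_i/4}\geq\tfrac17\,2^{-h_i/4}.
$$
By the choice of $z$, the point $z'$ is not a minimizer, that is, $J(z')>J(z)$.
Lemma~\ref{charge}, applied to $x=v(z)$ and $x'=v(z')$, now gives \eqref{defW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{doubling}, Lemma~\ref{patterns} applies to $v_i(l)=\tilde q_i(2^l)$. Let
$\mu$ be the law of the vector $(\lceil\log_2U_i\rceil)_{i\leq n}$. It is supported
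on $\Omega=\{m\in\Z^n:m\leq0\}$, and
$$
  \mu(m)=\prod_{i=1}^n2^{m_i-1},\qquad m\in\Omega .
$$
Let $M=\Med f(\widetilde X)$, where $\widetilde X$ is as in Lemma~\ref{trunc}. Since
$v_i(\lceil\log_2U_i\rceil)\geq\widetilde X_i$, the set
$$
  \Omega_0=\{m\in\Omega:\ f(v(m))\geq M\}
$$
satisfies $\mu(\Omega_0)\geq1/2$. Fix an integer $\ell\geq1$ and put
$$
  A=\Big\{y\in\R_+^n:\ f(y)<\frac{M}{2K^{\ell+1}}\Big\},\qquad
  \eta=(100K)^2\,2^{1-\ell}.
$$
We claim that
\begin{equation}\label{claim}
  \sigma(A)\leq4\eta .
\end{equation}
As $\sigma\leq1$, we may assume that $\eta\leq1/2$.

For $m\in\Omega$ consider all triples $(z,I,h)$ such that $(I,h)\in\W(z)$,
$z_i=m_i$ for $i\notin I$, and $z_i<m_i$ for $i\in I$. With each triple we
associate the box
\begin{equation}\label{box}
  \big\{y:\ y_i<q_i(2^{z_i-h_i-\ell})\ \mbox{ for all } i\in I\big\}.
\end{equation}
Let $w(m)$ be the total weight of these boxes.

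\smallskip

First we show that $\sigma(A)\leq w(m)$ for every $m\in\Omega_0$. Fix an integer
$N\geq1$. The points $y$ with $y_i<q_i(2^{-N})$ for some $i$ are covered by $n$
boxes of total weight $n2^{-N}$. Take any other point $y\in A$. For each $i$ define
$a_i$ by letting $a_i-1$ be the largest $l\in\{-N,\ldots,-1\}$ with
$q_i(2^l)\leq y_i$. Then
$$
  v_i(a_i-1)\leq y_i,\qquad\mbox{and}\qquad
  y_i<q_i(2^{a_i})\quad\mbox{if } a_i\leq-1 .
$$
Put $b_i=a_i+\ell$. We have $v(b)\leq K^{\ell+1}y$, so by \eqref{mono},
$$
  2f(v(b))\leq2K^{\ell+1}f(y)<M\leq f(v(m)).
$$
Let $(z,I,h)$ be given by Lemma~\ref{patterns}(b). For $i\in I$ we have
$a_i=z_i-h_i-\ell\leq-1$. Hence $y$ lies in the box \eqref{box}. This shows that
$\sigma(A)\leq w(m)+n2^{-N}$, and we let $N\to\infty$.

\smallskip

Next we estimate the average of $w(m)$. Fix $z\in\Omega$ and $(I,h)\in\W(z)$. The
triple $(z,I,h)$ contributes to $w(m)$ only if $m$ agrees with $z$ outside $I$. The
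$\mu$-measure of the set of such $m$ is
$$
  \prod_{i\notin I}2^{z_i-1}=\mu(z)\prod_{i\in I}2^{1-z_i}.
$$
Multiplying by the weight of \eqref{box} and using Lemma~\ref{patterns}(a), we get
$$
  \sum_{m\in\Omega}\mu(m)\,w(m)
  \leq\sum_{z\in\Omega}\mu(z)\sum_{(I,h)\in\W(z)}2^{(1-\ell)|I|}\,2^{-\|h\|}
  \leq\sum_{j\geq1}\eta^j\leq2\eta .
$$
The left-hand side is at least $\mu(\Omega_0)\,\sigma(A)\geq\sigma(A)/2$. This
proves \eqref{claim}.

\smallskip

By Lemma~\ref{trunc}, $\E f(X)\leq DM$, where $D$ depends only on $K$. It is enough
to prove \eqref{mainineq} for $s\leq1/(2DK^2)$, again because $\sigma\leq1$. Take
the largest integer $\ell\geq1$ with $sD\leq1/(2K^{\ell+1})$. Then
$\{f<s\,\E f(X)\}\subset A$ and
$$
  2^{-\ell}=(K^{-\ell})^{1/\log_2K}\leq(2DK^2s)^{1/\log_2K}.
$$
Together with \eqref{claim}, this gives \eqref{mainineq}.

Finally, $\PP\{f(X)<a\}\leq\sigma\{f<a\}$ for every $a$, so $Q(f)\leq\Med f(X)$.
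Markov's inequality gives $\Med f(X)\leq2\,\E f(X)$. Choosing $s$ for which the
right-hand side of \eqref{mainineq} equals $1/4$, we obtain $s\,\E f(X)\leq Q(f)$.
\end{proof}

\begin{rem}
Condition \eqref{cond} is necessary. Let $0<\E\,\xi<\infty$. Suppose that there is
$s>0$ such that $\sigma\{f<s\,\E f(X)\}\leq1/10$ for all $n$ and all concave
$f\geq0$, where the $X_i$ are independent copies of $\xi$. Taking $n=1$ and $f(x)=x$
gives $q(1/2)\geq s\,\E\,\xi$. Next, for $r\leq1/4$ take
$n=\lfloor1/(4r)\rfloor\geq1/(8r)$ and $f(x)=\min_ix_i$. Then
$$
  \PP\{f(X)\geq q(2r)\}\geq\tfrac12
  \qquad\mbox{and}\qquad
  \PP\{f(X)\leq q(r)\}\geq1-e^{-1/8}>\tfrac1{10}.
$$
Hence $q(r)\geq s\,\E f(X)\geq s\,q(2r)/2$.
\end{rem}

\begin{rem}\label{selector}
Let $0<p\leq1/2$ and let $\mathcal H$ be a family of subsets of $\{1,\ldots,n\}$
which is not $p$-small. This means that $\sum_{I\in\mathcal G}p^{|I|}>1/2$ whenever
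each member of $\mathcal H$ contains a member of $\mathcal G$. For
$H\in\mathcal H$ let $\lambda_H$ be a probability vector supported on $H$. Take
$X=U$ and $f(x)=\min_H\la\lambda_H,x\ra$.

The point equal to $p$ on $H$ and to $1/2$ elsewhere lies in $\{f<2p\}$. Any box
containing it has $I\subset H$ and weight at least $p^{|I|}$. Thus
$\sigma\{f<2p\}\geq1/2$, and Theorem~\ref{main} gives $\E f(U)\leq Cp$. So, with
probability at least $1/2$, a single $H\in\mathcal H$ satisfies
$$
  \sum_{i:\,U_i>Lp}\lambda_H(i)\leq\frac{2C}{L}\qquad\mbox{for all } L>0 .
$$
The case $L=4C$ is the selector theorem of \cite{PP2}, in the form stated in
\cite[Theorem~1.2]{Ph}.
\end{rem}

\section{Dependent coordinates and other consequences}

Covers by boxes give lower bounds for $\E f(X)$. Theorem~\ref{main} provides a
matching way of proving upper bounds.

\begin{cor}\label{compar}
Let $X$ and $f$ be as in Theorem~\ref{main}. Let $Y$ be a random vector in $\R_+^n$
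such that
\begin{equation}\label{spread}
  \PP\{Y_i<q_i(r_i)\ \mbox{ for all } i\in I\}\leq\prod_{i\in I}r_i
\end{equation}
for all $I\subset\{1,\ldots,n\}$ and all $r_i\in(0,1/2]$. Then for every $s>0$,
$$
  \PP\{f(Y)<s\,\E f(X)\}\leq C_K\,s^{1/\log_2K}.
$$
In particular, $\E f(X)\leq C_K\,\E f(Y)$.
\end{cor}

\begin{proof}
By \eqref{spread}, $\PP\{Y\in A\}\leq\sigma(A)$ for every Borel set $A$. Apply
\eqref{mainineq}.
\end{proof}

Since $X$ itself satisfies \eqref{spread}, $\E f(X)$ is equivalent to the infimum of
$\E f(Y)$ over all such $Y$. We now turn to log-concave vectors.

\begin{theo}\label{logconc}
Let $Y$ be an isotropic log-concave vector in $\R^n$, let
$Y^*=(|Y_1|,\ldots,|Y_n|)$, and let $f:\R_+^n\to\R_+$ be concave. Then for every
$s>0$,
\begin{equation}\label{lcsmall}
  \PP\{f(Y^*)<s\,\E f(U)\}\leq Cs,
\end{equation}
and hence $\E f(Y^*)\geq c\,\E f(U)$. If, in addition, $Y$ is unconditional, then
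$$
  c\,\E f(U)\leq\E f(Y^*)\leq C\,\E f(U).
$$
\end{theo}

The upper bound comes from a second application of Lemma~\ref{patterns}, in which
the dependent vector plays the role of the sample. This step does not need
log-concavity.

\begin{lem}\label{decr}
Let $V$ be a random vector in $(0,\infty)^n$ whose density is non-increasing in each
coordinate, and assume that $\E V_i^2\leq1$ for all $i$. Then for every concave
$f:\R_+^n\to\R_+$,
$$
  \PP\{f(V)>2^{28}\,\E f(U)\}\leq1/4 .
$$
\end{lem}

\begin{proof}
Take $U$ independent of $V$. We apply Lemma~\ref{patterns} with $v_i(l)=2^l$ and
$K=2$ to the random vectors $m$ and $b$ defined by
$$
  m_i=\lceil\log_2V_i\rceil,\qquad a_i=\lceil\log_2U_i\rceil,\qquad
  b_i=a_i+2m_i^++20 .
$$
Let $\mu$ be the law of $m$. If $z,w\in\Z^n$ and $z\leq w$, then the map
$x\mapsto(2^{z_i-w_i}x_i)_{i\leq n}$ sends the dyadic cell
$\prod_i(2^{w_i-1},2^{w_i}]$ onto the corresponding cell of $z$. It does not
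decrease the value of the density. Hence
\begin{equation}\label{cells}
  \mu(w)\leq\mu(z)\prod_{i=1}^n2^{w_i-z_i}.
\end{equation}

Let $\mathcal E=\{2f(v(b))<f(v(m))\}$. By Lemma~\ref{patterns}(b), $\mathcal E$ is
contained in the union of the events
$$
  \big\{m=w\ \mbox{ and }\ a_i=z_i-h_i-2w_i^+-20\ \mbox{ for all } i\in I\big\}.
$$
The union is over $z\in\Z^n$, $(I,h)\in\W(z)$, and $w\geq z$ agreeing with $z$
outside $I$. We have $\PP\{a_i=l\}\leq2^{l-1}$ for every $l\in\Z$, and
$w_i-2w_i^+=-|w_i|$. By independence and \eqref{cells}, the displayed event has
probability at most
$$
  \mu(z)\prod_{i\in I}2^{-|w_i|-h_i-21}.
$$
Since $\sum_{l\in\Z}2^{-|l|}=3$, Lemma~\ref{patterns}(a) gives
$$
  \PP(\mathcal E)\leq\sum_{j\geq1}\big(3\cdot2^{-21}\cdot200^2\big)^j\leq\frac18 .
$$

Outside $\mathcal E$ we have $f(V)\leq f(v(m))\leq2f(v(b))$. Further,
$2^{b_i}\leq2^{21}U_i\,(1+4V_i^2)$. Jensen's inequality, applied conditionally on
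$U$, and \eqref{mono} yield
$$
  \E f(v(b))\leq5\cdot2^{21}\,\E f(U).
$$
By Markov's inequality, $2f(v(b))\leq2^{28}\,\E f(U)$ with probability at least
$7/8$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{logconc}]
We use the theorem of Klartag and Lehec \cite{KL} in its standard form for measures:
there is an absolute constant $L\geq1$ such that, for every $d$, the density of any
isotropic log-concave vector in $\R^d$ is bounded by $L^d$. Every marginal
$(Y_i)_{i\in I}$ is isotropic and log-concave. Therefore
$$
  \PP\{2L|Y_i|<r_i\ \mbox{ for all } i\in I\}\leq\prod_{i\in I}r_i .
$$
Thus $2LY^*$ satisfies \eqref{spread} with $X=U$, for which $K=2$. Since
$f(2LY^*)\leq2Lf(Y^*)$, Corollary~\ref{compar} gives \eqref{lcsmall}.

Now let $Y$ be unconditional. The density of $Y^*$ on $(0,\infty)^n$ is log-concave
and non-increasing in each coordinate. We may assume that $f$ is not identically
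zero, so $f>0$ on $(0,\infty)^n$ by \eqref{mono}. As $f$ is concave and $Y^*$ is
log-concave, the function $G(t)=\PP\{f(Y^*)>t\}$ is log-concave. Moreover $G(0)=1$,
and Lemma~\ref{decr} gives $G(t_0)\leq1/4$ for $t_0=2^{28}\,\E f(U)$. Hence
$G(ut_0)\leq4^{-u}$ for $u\geq1$, and so $\E f(Y^*)\leq2t_0$.
\end{proof}

Theorem~\ref{logconc} transfers every estimate of the order of $\E Z_T$ from
independent uniform costs to the moduli of an unconditional isotropic log-concave
vector. For example, for all such costs the $N\times N$ assignment problem has
expected value of order $1$, by \cite{Wal}. For fixed $d\geq3$, the axial
$d$-dimensional assignment problem has expected value of order $N^{2-d}$, by
\cite{FKNP}.

\begin{rem}
The use of \cite{KL} is unavoidable, since \eqref{lcsmall} implies the slicing
bound. Let $g$ be an isotropic log-concave density on $\R^d$. Let $Y$ consist of $N$
independent blocks with density $g$, and let $f$ be the smallest of the $N$ block
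sums. As $N\to\infty$, the ratio $\Med f(Y^*)/\Med f(U)$ tends to
$\frac12\,g(0)^{-1/d}$. Thus \eqref{lcsmall} gives $g(0)\leq C^d$.
\end{rem}

Next we give the geometric form of Theorem~\ref{main}. It shows that a lower bound
for $Z_T$ can always be certified by a sequence of linear forms, each estimated
separately.

\begin{cor}\label{hull}
Let $T\subset\R_+^n$ be non-empty, and assume that
$E=\E\inf_{t\in T}\la t,U\ra>0$. Then there is a countable set $S\subset\R_+^n$ such
that
$$
  T\subset\overline{\conv S+\R_+^n}\qquad\mbox{and}\qquad
  \sum_{s\in S}\PP\{\la s,U\ra<cE\}\leq\frac12 .
$$
\end{cor}

\begin{proof}
Let $f(y)=\inf_{t\in T}\la t,y\ra$. By Theorem~\ref{main}, there is $a=c_0E$, with
an absolute $c_0>0$, such that $\{f<a\}$ is covered by boxes of total weight at most
$1/2$. None of them has $I=\emptyset$. To the box $\{y:y_i<r_i,\ i\in I\}$ assign the
vector
$$
  s=\frac{a}{|I|}\sum_{i\in I}\frac{e_i}{r_i},
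$$
and let $S$ be the set of these vectors. By the formula for the volume of a simplex,
$$
  \PP\{\la s,U\ra<a/e\}\leq\frac{(|I|/e)^{|I|}}{|I|!}\prod_{i\in I}r_i
  \leq\prod_{i\in I}r_i .
$$
This gives the second assertion with $c=c_0/e$.

Put $g(y)=\inf_{s\in S}\la s,y\ra$. On each box the corresponding $s$ satisfies
$\la s,y\ra<a$, so $\{f<a\}\subset\{g<a\}$. By homogeneity, $g\leq f$ on $\R_+^n$.
If some $t\in T$ were outside $\overline{\conv S+\R_+^n}$, the separation theorem
would give $y\in\R_+^n$ with $\la t,y\ra<g(y)$, which is impossible.
\end{proof}

We conclude with a case in which the estimate becomes an explicit formula in terms
of quantiles. Below, $p\,q(p/2)$ is understood as $0$ when $p=0$.

\begin{cor}\label{sets}
Let $X$ be as in Theorem~\ref{main}, let $\mathcal H$ be a non-empty family of
subsets of $\{1,\ldots,n\}$, and put $Z=\min_{H\in\mathcal H}\sum_{i\in H}X_i$. Let
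$p\in[0,1]^n$. If some random member $H$ of $\mathcal H$ satisfies
\begin{equation}\label{negcor}
  \PP\{I\subset H\}\leq\prod_{i\in I}p_i\qquad\mbox{for all } I,
\end{equation}
then $\E Z\leq C_K\sum_{i}p_i\,q_i(p_i/2)$. If $\mathcal H$ is the family of bases
of a matroid and $P$ is the convex hull of their indicators, then
$$
  \frac12\,\inf_{p\in P}\ \sum_{i=1}^np_i\,q_i(p_i/2)\leq\E Z\leq
  C_K\inf_{p\in P}\ \sum_{i=1}^np_i\,q_i(p_i/2).
$$
\end{cor}

\begin{proof}
Take $H$ independent of $U$. Put $Y_i=\tilde q_i(p_iU_i)$ for $i\in H$, and
$Y_i=q_i(1/2)$ otherwise. For $r\leq1/2$, the inequality $Y_i<q_i(r)$ forces
$i\in H$ and $p_iU_i<r$. So \eqref{negcor} implies \eqref{spread}. By
\eqref{doubling},
$$
  \E\sum_{i\in H}Y_i\leq\sum_{i=1}^np_i\,\tilde q_i(p_i)
  \leq K\sum_{i=1}^np_i\,q_i(p_i/2),
$$
and the first claim follows from Corollary~\ref{compar}.

For a matroid and any $p\in P$, a random basis satisfying \eqref{negcor} exists by
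\cite{CVZ}. This gives the upper bound. For the lower bound, let $H$ be an optimal
basis for the costs $X$, with ties broken by a fixed rule, and put
$p_i=\PP\{i\in H\}$. Then $p\in P$, and for $p_i>0$,
$$
  \E\,X_i\mathbf 1_{\{i\in H\}}\geq
  q_i(p_i/2)\,\PP\{i\in H,\ X_i\geq q_i(p_i/2)\}\geq\frac{p_i}{2}\,q_i(p_i/2).
$$
Summing over $i$ completes the proof.
\end{proof}

For $P=\{p\in[0,1]^n:\sum_ip_i=k\}$ this is a two-sided estimate for the sum of the
$k$ smallest order statistics (compare \cite[Theorem~5.1]{LT1}).

\begin{rem}
Concavity in Theorem~\ref{main} cannot be replaced by monotonicity and homogeneity.
Let $X$ be an $N\times N$ matrix with independent uniform entries, and let
$f(x)=\min_\pi\max_ix_{i\pi(i)}$, where $\pi$ runs over permutations. The graph of a
uniform random permutation satisfies \eqref{negcor} with all $p_i=e/N$. The vector
$Y$ from the last proof then has $f(Y)\leq e/N$, so $Q(f)\leq e/N$. On the other
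hand, $f(X)$ is at least the largest of the $N$ row minima, whose median is of order
$(\ln N)/N$.
\end{rem}

\end{document}
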